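# What divide-and-conquer ridge leverage scores approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The divide-and-conquer (DAC) method of Cherfaoui, Kadri and Ralaivola selects Nyström landmarks by splitting the data into $r$ blocks and computing ridge leverage scores inside each block. These local scores can be much larger than the true ones, so we ask what they do approximate. For a random split, we show that their expectations follow the solution of an explicit mean-field equation. The error, summed over any set of points, is at most a fraction $(1-1/r)^r<1/e$ of the total mean-field score. No assumption is made on the kernel, the data or the regularization, and the constant is optimal in both directions for every $r$. We also show that the worst split has at most $2-1/r$ times the expected total score of a random one, and that this factor is optimal. The main tool is a coupling between a random block and a determinantal point process.

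*Ridge leverage scores, Nyström approximation, deterministic equivalents, determinantal point processes.*

## 1 Introduction

Kernel methods work with an $n\times n$ Gram matrix $K$, which is expensive to store and to invert. The Nyström method [2] replaces $K$ by a low-rank matrix built from a few landmark points. Sampling the landmarks according to their ridge leverage scores gives strong guarantees [3, 4], but computing these scores exactly requires a full matrix inversion.

The DAC algorithm of [1] avoids this inversion. It splits the data into $r$ blocks and scores each point within its own block. It is proved in [1] that these scores overestimate the true ones, which makes them valid for landmark sampling. Their sum controls the number of landmarks. The bound given there for this sum exceeds $n/2$ as soon as the regularized Gram matrix has condition number above 2. It therefore leaves open how large the scores are and which points they favor.

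Here we answer both questions for an arbitrary Gram matrix. We define deterministic *mean-field scores* and bound their distance to the expected DAC scores, with the best possible constant. Approximations of this kind are familiar in physics and random matrix theory. The proofs of their accuracy that we know of require freeness, concentration, or a sample large enough to approximate the whole matrix. Our bound needs none of these. We also determine how much worse than a random split an arbitrary split can be.

Section 2 introduces the DAC scores and discusses earlier work. Section 3 defines the mean-field scores and proves the guarantees. Section 4 gives examples showing that the constants are optimal.

## 2 Ridge leverage scores of subsamples

### 2.1 DAC scores

We index the data by $N:=\{1,\dots,n\}$. Let $K$ be positive semidefinite (PSD), and let $K_U$ be its principal submatrix on $U\subseteq N$. Fix $\lambda>0$ and an integer $r\ge2$, and set

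$$p:=1/r,\qquad c_r:=(1-1/r)^r .$$

Write $K_{ij}/\lambda=v_i^Tv_j$. For nonnegative weights $w=(w_1,\dots,w_n)$, let $C(w):=\sum_i w_iv_iv_i^T$ and

$$q_i(w):=v_i^T\Big(I+\sum_{j\ne i}w_jv_jv_j^T\Big)^{-1}v_i .$$

The weighted ridge leverage scores and their sum are

$$l_i(w):=w_iv_i^T(I+C(w))^{-1}v_i=\frac{w_iq_i(w)}{1+w_iq_i(w)},$$

$$d(w):=\sum_i l_i(w)=\operatorname{tr}\big(I-(I+C(w))^{-1}\big).$$

We identify a set with its indicator vector. Thus $l_i(U)=[K_U(K_U+\lambda I)^{-1}]_{ii}$ for $i\in U$, and $l_i(U)=0$ otherwise. The true scores are the $l_i(N)$.

For a partition $S_1,\dots,S_r$ of $N$, with empty blocks allowed, the DAC scores and their total are

$$\hat l_i:=\sum_{k=1}^r l_i(S_k),\qquad \hat t:=\sum_i\hat l_i=\sum_{k=1}^r d(S_k).$$

A *random split* assigns each point independently and uniformly to a block. The notations $\mathbb E\hat l_i$ and $\mathbb E\hat t$ always refer to this split. Blocks of exactly equal size are treated in Corollary 7. A *random block* is a set $R$ containing each point independently with probability $p$, so that $\mathbb E\hat l_i=r\,\mathbb E\,l_i(R)$.

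Matrix inversion is order-reversing and convex on positive definite matrices. This gives the first two facts below, which imply the third.

* **(F1)** $q_i(w)$ does not depend on $w_i$ and is nonincreasing in the other weights. For sets, this is Corollary 1 of [1].
* **(F2)** $d(w)$ is nondecreasing and concave.
* **(F3)** Adding a point $j$ to a set $U$ raises no other score, and the other scores decrease in total by at most $l_j(U\cup\{j\})\le1$.

### 2.2 Earlier estimates

The Nyström guarantee in [1, 4] uses $O(\hat t\log(\hat t/\gamma))$ landmarks for failure probability $\gamma$. Corollary 2 of [1] states that $\hat t\le d(N)+n(1-1/\kappa)$, where $\kappa$ is the condition number of $K+\lambda I$.

For unregularized scores computed against a uniform sample of size $s$, Cohen et al. [5] bound the expected sum by $O(n\operatorname{rank}(K)/s)$. The ridge counterpart follows from (F2):

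$$\hat t\le r\operatorname{tr}K(K+r\lambda I)^{-1}.\tag{1}$$

These bounds are one-sided. Bound (1) loses a factor close to $r$ when $K$ has a single, very large, nonzero entry.

A second line of work replaces a random subsample by deterministic weights that solve a self-consistent equation. This is the coherent potential approximation of physics [6]. Related equations were derived for resampled Gaussian process regression by the replica method [7]. Rigorous equivalents are known under asymptotic freeness [8], and for samples large enough to give a subspace embedding [9]. The equation used below belongs to this family. Our contribution is its sharp error bound for all matrices.

The closest work in method is that of Dereziński, Liang and Mahoney. They introduced the regularized determinantal process of Lemma 2 for experimental design [10]. They also used determinantal samples as exactly solvable surrogates for independent ones, with asymptotic consistency under distributional assumptions [11]. We control the error of such a surrogate without assumptions.

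### 2.3 Determinantal sets

For $0\preceq Q\preceq I$, a random set $X$ is *determinantal with kernel $Q$* if $\mathbb P(T\subseteq X)=\det Q_T$ for all $T$. Equivalently, $\mathbb P(X\cap T=\emptyset)=\det(I-Q)_T$ for all $T$. In particular, $\mathbb E|X|=\operatorname{tr}Q$. We use two published results.

* **(D1)** If $L$ is PSD, the law $\mathbb P(X=T)=\det L_T/\det(I+L)$ is determinantal with kernel $L(I+L)^{-1}$ [12].
* **(D2)** If $0\preceq M\preceq Q\preceq I$ and $M,Q$ commute, determinantal sets with kernels $M$ and $Q$ can be coupled so that the first is contained in the second [13].

## 3 Mean-field scores

To predict the DAC score of a point, we keep that point at full weight. We replace the random remainder of its block by all the other points, with reduced weights. The naive choice of weight is $1/r$. However, a point that would have a high score in a block must get less weight, because its influence saturates when it is present and vanishes when it is absent. Algorithm 1 makes this correction. It is a tool for analysis and is not meant to compete with DAC in speed.

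> **Data:** $K$, $\lambda$, $r$.
> **Result:** weights $y_i$, scores $\tilde l_i$ and their total $\tilde t$.
> Define $\Gamma(w)_i:=1/\big(r+(r-1)q_i(w)\big)$;
> Iterate $w\leftarrow\Gamma(w)$ from $w=(p,\dots,p)$, and let $y$ be the limit;
> Return $y$, $\ \tilde l_i:=q_i(y)/(1+q_i(y))$ and $\tilde t:=\sum_i\tilde l_i$.
>
> **Algorithm 1:** Mean-field scores.

Convergence follows from the standard argument for monotone, strictly subhomogeneous maps [14].

**Lemma 1.** *The iteration converges to the unique fixed point $y$ of $\Gamma$. We have $0<y_i\le p$ and*

$$l_i(y)=p\,\tilde l_i,\qquad (1-y_i)(1-l_i(y))=1-p.\tag{2}$$

*Proof.* The map $\Gamma$ is continuous, is nondecreasing by (F1), and takes values in $(0,p]^n$. The iterates therefore decrease to a fixed point, which lies in $(0,p]^n$.

For $\alpha>1$ we have $q_i(\alpha w)\ge q_i(w)/\alpha$, and hence $\Gamma(\alpha w)_i<\alpha\Gamma(w)_i$. Suppose that $y,y'$ are fixed points with $\alpha:=\max_i y_i/y_i'>1$. Then $y_i\le\Gamma(\alpha y')_i<\alpha y_i'$ for every $i$, a contradiction. Uniqueness follows by symmetry.

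With $q=q_i(y)$, the fixed-point equation gives $1+y_iq=r(1+q)y_i$ and $1-y_i=(r-1)(1+q)y_i$. These imply (2). □

We next construct a random set that has the same inclusion probabilities as a random block, and for which the mean-field prediction is exact. The construction is that of [10], applied to the weights $y$. We write $\operatorname{tr}(B)_+$ for the sum of the positive eigenvalues of a symmetric matrix $B$.

**Lemma 2.** *There is a determinantal set $S$, with kernel $Q$, such that for every $i$,*

$$Q_{ii}=p,\qquad \mathbb E\,l_i(S)=p\,\tilde l_i,\qquad \operatorname{tr}(Q-pI)_+\le(1-p)\,d(y).$$

*Proof.* Let $Y:=\operatorname{diag}(y)$, $L:=Y^{1/2}KY^{1/2}/\lambda$ and $H:=L(I+L)^{-1}$. Then $H_{ii}=l_i(y)$. Let $D$ be determinantal with kernel $H$. Independently, let $B$ contain each $i$ independently with probability $y_i$. Set $S:=D\cup B$.

For every $T$, we have $\mathbb P(S\cap T=\emptyset)=\det(I-H)_T\prod_{i\in T}(1-y_i)$. Thus $S$ is determinantal, with kernel given by

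$$I-Q=(I-Y)^{1/2}(I-H)(I-Y)^{1/2}.$$

Equation (2) gives $Q_{ii}=p$.

By (D1), for $T\subseteq U$,

$$\mathbb P(D=T,\ S=U)=\frac{\det(K_T/\lambda)}{\det(I+L)}\prod_{i\in U}y_i\prod_{i\notin U}(1-y_i).\tag{3}$$

Given $S=U$, the probability that $D=T$ is therefore proportional to $\det(K_T/\lambda)$. Applying (D1) again gives $\mathbb P(i\in D\mid S)=l_i(S)$. Hence $\mathbb E\,l_i(S)=H_{ii}=p\tilde l_i$.

Finally, $I-Q$ has the same eigenvalues as

$$(I-H)^{1/2}(I-Y)(I-H)^{1/2}\succeq(1-p)(I-H).$$

The ordered eigenvalues thus satisfy $\sigma_j(Q)-p\le(1-p)\sigma_j(H)$. Summing positive parts and using $\operatorname{tr}H=d(y)$ completes the proof. □

To compare $S$ with a random block, we need to place a determinantal set inside an independent one. For stationary processes on lattices, the next bound is due to Lyons and Steif [15]. Bounding birth rates by diagonal entries is an idea found in [16]. We include a proof of the finite statement that we need.

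**Lemma 3.** *Let $0\preceq M\prec I$ and $g_i:=[-\log(I-M)]_{ii}$. A determinantal set with kernel $M$ can be coupled inside a set that contains each $i$ independently with probability $1-e^{-g_i}$.*

*Proof.* For $\tau\in[0,1]$, let $P_\tau$ be the determinantal law with kernel $\tau M$. It is obtained from $P_1$ by retaining each point independently with probability $\tau$. Therefore

$$P_\tau(T)=\sum_{U\supseteq T}P_1(U)\,\tau^{|T|}(1-\tau)^{|U\setminus T|}.$$

Differentiating gives

$$\tau\frac{d}{d\tau}P_\tau(T)=|T|\,P_\tau(T)-\sum_{i\notin T}P_\tau(T\cup\{i\}).\tag{4}$$

Let $J_\tau:=M(I-\tau M)^{-1}$. By (D1), $P_\tau(T)=\det(I-\tau M)\,\tau^{|T|}\det(J_\tau)_T$. For $i\notin T$, define

$$\rho_i(\tau,T):=\frac{\det(J_\tau)_{T\cup\{i\}}}{\det(J_\tau)_T}.$$

If the denominator vanishes, so does the numerator, and we set $\rho_i=0$. Otherwise the ratio is a Schur complement of a PSD matrix. In both cases,

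$$0\le\rho_i(\tau,T)\le(J_\tau)_{ii},\qquad \tau\rho_i(\tau,T)P_\tau(T)=P_\tau(T\cup\{i\}).$$

Consider the Markov chain that starts at $\emptyset$ and adds $i$ to its current state $T$ at rate $\rho_i(\tau,T)$. By the last identity, (4) says that $P_\tau$ solves the forward equation of this chain. The rates are bounded, so the solution is unique, and the chain has law $P_1$ at time 1.

We realize the chain with independent Poisson clocks of rates $(J_\tau)_{ii}$. When clock $i\notin T$ rings, we add $i$ with probability $\rho_i(\tau,T)/(J_\tau)_{ii}$. The final state is contained in the set of clocks that have rung. Since $\int_0^1J_\tau\,d\tau=-\log(I-M)$, clock $i$ rings with probability $1-e^{-g_i}$. □

**Lemma 4.** *The set $S$ of Lemma 2 can be coupled with a random block $R$ so that*

$$\mathbb E|S\setminus R|\le c_r\,d(y).$$

*Proof.* We construct a large common subset. Let $\psi(x):=1-c_r^{\,x}$, and let $M$ be the matrix obtained by applying $x\mapsto\min\{x,\psi(x)\}$ to the eigenvalues of $Q$. Then $0\preceq M\prec I$. Let $X$ be determinantal with kernel $M$.

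The matrices $M$ and $Q$ commute and $M\preceq Q$. By (D2), there is a coupling with $X\subseteq S$.

Comparing eigenvalues also gives $-\log(I-M)\preceq\log(1/c_r)\,Q$. Since $Q_{ii}=p$, the probabilities in Lemma 3 are at most $1-c_r^{\,p}=p$. After adding points independently, we obtain a coupling with $X\subseteq R$.

Draw $S$ and $R$ from their conditional laws given $X$. Then

$$\mathbb E|S\setminus R|\le\mathbb E|S|-\mathbb E|X|=\operatorname{tr}(Q-\psi(Q))_+ .$$

The function $x-\psi(x)$ is convex, vanishes at $0$ and at $p$, and equals $c_r$ at $1$. It is therefore nonpositive on $[0,p]$, and at most $c_r(x-p)/(1-p)$ on $[p,1]$. By Lemma 2,

$$\operatorname{tr}(Q-\psi(Q))_+\le\frac{c_r}{1-p}\operatorname{tr}(Q-pI)_+\le c_r\,d(y).\qquad\square$$

We can now prove the main result.

**Theorem 5.** *For every PSD matrix $K$, every $\lambda>0$, every $r\ge2$ and every $A\subseteq N$,*

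$$\Big|\sum_{i\in A}\mathbb E\hat l_i-\sum_{i\in A}\tilde l_i\Big|\le\Big(1-\frac1r\Big)^r\,\tilde t .$$

*In particular, $(1-c_r)\tilde t\le\mathbb E\hat t\le(1+c_r)\tilde t$. Moreover, $\operatorname{Var}\hat t\le\mathbb E\hat t$.*

*Proof.* Let $F(U):=\sum_{i\in A}l_i(U)$. By (F3), adding a point of $A$ changes $F$ by an amount in $[0,1]$. Adding any other point changes it by an amount in $[-1,0]$. Transforming $R$ into $S$ one point at a time gives

$$F(S)-F(R)\le|(S\setminus R)\cap A|+|(R\setminus S)\setminus A|.$$

Take the coupling of Lemma 4. Both sets contain $i$ with probability $p$, so $\mathbb P(i\in R\setminus S)=\mathbb P(i\in S\setminus R)$. The right-hand side therefore has expectation $\mathbb E|S\setminus R|$. Exchanging the roles of $S$ and $R$, we conclude that

$$|\mathbb EF(R)-\mathbb EF(S)|\le c_r\,d(y)=c_r\,p\,\tilde t .$$

Since $\mathbb E\,l_i(R)=p\,\mathbb E\hat l_i$ and $\mathbb E\,l_i(S)=p\tilde l_i$, dividing by $p$ proves the first claim.

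Let $\hat t^{(i)}$ be the total score after deleting point $i$. It does not depend on the block assigned to $i$, and $0\le\hat t-\hat t^{(i)}\le\hat l_i\le1$ by (F3). The Efron–Stein inequality gives

$$\operatorname{Var}\hat t\le\sum_i\mathbb E(\hat t-\hat t^{(i)})^2\le\mathbb E\hat t.\qquad\square$$

The algorithm of [1] allows any partition. The next result shows that no partition has a much larger total than a random one.

**Theorem 6.** *For every partition $S_1,\dots,S_r$ of $N$,*

$$\sum_{k=1}^r d(S_k)\le\Big(2-\frac1r\Big)\min\{\tilde t,\ \mathbb E\hat t\}.$$

*Proof.* Fix $w\in[0,1]^n$, and let $w^k$ be obtained by raising the weights on $S_k$ to 1. By (F2) and then (F1),

$$d(S_k)\le d(w^k)\le\sum_{i\notin S_k}l_i(w)+\sum_{i\in S_k}\frac{q_i(w)}{1+q_i(w)}.$$

Summing over the blocks gives

$$\sum_kd(S_k)\le(r-1)\,d(w)+\sum_i\frac{q_i(w)}{1+q_i(w)}.$$

For $w=y$, the right-hand side equals $(2-p)\tilde t$. For $w=R$, a random block, we have $\mathbb E\,d(R)=p\,\mathbb E\hat t$. The $i$-th fraction is then $l_i(R\cup\{i\})$, whose expectation is $\mathbb E\hat l_i$. The right-hand side thus has expectation $(2-p)\mathbb E\hat t$. □

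The total in the landmark bound of [1, Theorem 3] can therefore be replaced by $(2-1/r)\tilde t$, whatever the partition. For every $K$, this value is within a factor $2e/(e-1)<3.2$ of the expected total of a random split.

We end this section with three consequences. The first concerns blocks of equal size.

**Corollary 7.** *Let $n=rs$. For a uniformly random partition into blocks of size $s$, the first bound of Theorem 5 holds with $c_r+2/\sqrt s$ in place of $c_r$.*

*Proof.* Let $a_i(j)$ be the mean of $l_i(U)$ over the sets of size $j$ containing $i$. Let $g(j)$ be the mean of $d(U)$ over all sets of size $j$. Then $\sum_ia_i(j)=ng(j)/j$. Each $a_i$ is nonincreasing and $g$ is nondecreasing, so

$$\sum_i|a_i(j)-a_i(s)|=n\Big|\frac{g(j)}j-\frac{g(s)}s\Big|\le ng(s)\Big|\frac1j-\frac1s\Big|.$$

With equal blocks, the expected score of $i$ is $a_i(s)$. In a random split, the block of $i$ has size $j$ with probability $j\,\mathbb P(Z=j)/s$, where $Z\sim\mathrm{Bin}(n,p)$. Averaging over $j$ yields

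$$\sum_i|\mathbb E\hat l_i-a_i(s)|\le rg(s)\frac{\mathbb E|Z-s|}s\le\frac{rg(s)}{\sqrt s}.\tag{5}$$

Here $rg(s)$ is the mean total over partitions into equal blocks. It is at most $2\tilde t$ by Theorem 6. □

The second consequence is an estimate that involves no fixed point. It shows that (1) has the right order once a set of outliers is removed and counted separately. It is a ridge analogue of the rank formula for matroid union [17].

**Corollary 8.** *Let*

$$\Psi:=\min_{A\subseteq N}\Big\{|A|+r\operatorname{tr}K_{N\setminus A}(K_{N\setminus A}+r\lambda I)^{-1}\Big\}.$$

*Every partition satisfies $\hat t\le\Psi$, and a random split satisfies $\mathbb E\hat t\ge\Psi/5$.*

*Proof.* Deleting $A$ lowers $\hat t$ by at most $|A|$. Applying (1) to the remaining points gives $\hat t\le\Psi$.

For the lower bound, take $A:=\{i:\tilde l_i>1/2\}$. Let $w$ equal $y$ on $A$ and $p$ elsewhere. By (F2), the trace in the definition of $\Psi$ is at most $d(w)$. Since $w\ge y$, (F1) gives $l_i(w)\le p\tilde l_i$ on $A$, and $l_i(w)\le pq_i(y)\le2p\tilde l_i$ outside $A$. Also, $|A|\le2\sum_{i\in A}\tilde l_i$. Hence

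$$\Psi\le3\tilde t\le\frac{3}{1-1/e}\,\mathbb E\hat t\le5\,\mathbb E\hat t.\qquad\square$$

The third consequence is a deterministic equivalent for the regularized inverse of a subsampled covariance matrix.

**Corollary 9.** *For a random block $R$ and every matrix $0\preceq W\preceq I$,*

$$\Big|\operatorname{tr}W\Big(\mathbb E(I+C(R))^{-1}-(I+C(y))^{-1}\Big)\Big|\le c_r\,d(y).$$

*Proof.* Let $B$ be the independent set in Lemma 2. Summing (3) over $T\subseteq U$ gives

$$\mathbb P(S=U)=\mathbb P(B=U)\,\frac{\det(I+C(U))}{\det(I+C(y))}.$$

The adjugate of $I+C(w)$ is affine in each $w_i$, because changing $w_i$ is a rank-one update. Therefore

$$\mathbb E(I+C(S))^{-1}=\frac{\mathbb E\operatorname{adj}(I+C(B))}{\det(I+C(y))}=(I+C(y))^{-1}.$$

Adding a point to $U$ decreases $(I+C(U))^{-1}$ by a PSD matrix of trace at most 1. It thus decreases $\operatorname{tr}W(I+C(U))^{-1}$ by an amount in $[0,1]$. The claim follows from Lemma 4 and $\mathbb E|R\setminus S|=\mathbb E|S\setminus R|$. □

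## 4 Extremal examples

In this section we evaluate the bounds on explicit Gram matrices, with $\lambda=1$.

**Theorem 10.** *For every $r\ge2$, taking extrema over all nonzero PSD matrices of all sizes,*

$$\inf\frac{\mathbb E\hat t}{\tilde t}=1-c_r,\qquad\sup\frac{\mathbb E\hat t}{\tilde t}=1+c_r .$$

*The factor $2-1/r$ in Theorem 6 is optimal for each of $\tilde t$ and $\mathbb E\hat t$.*

*Proof.* By Theorems 5 and 6, it suffices to approach these values.

*The lower constant.* Take $r$ identical points, with all entries of $K$ equal to $a$, and let $a\to\infty$. Each nonempty block contributes $1-o(1)$, so $\mathbb E\hat t\to r(1-c_r)$. By uniqueness, all the weights $y_i$ are equal. The common value $q$ of the $q_i(y)$ satisfies

$$\frac1q=\frac1a+\frac{r-1}{r+(r-1)q},$$

that is, $q(r+(r-1)q)=ra$. Hence $q\to\infty$ and $\tilde t\to r$.

*A family for the other three claims.* Fix integers $m,b\ge1$. Choose unit vectors $u_1,\dots,u_{rm}\in\mathbb R^m$, any $m$ of which are linearly independent. Let $(f_j)$ and $(e_i)$ be the standard bases of $\mathbb R^m$ and $\mathbb R^{rm}$. For $a\ge1$, take the following vectors in $\mathbb R^m\oplus\mathbb R^{rm}$:

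* the $rm$ *long* points $(a^3u_i,\ ae_i)$;
* $b$ groups of *short* points, each consisting of $(af_1,0),\dots,(af_m,0)$.

The long points have Gram matrix $\succeq a^2I$, and so does each group of short points. If a set $U$ consists only of long points, or lies within one short group, then $d(U)\to|U|$ as $a\to\infty$.

*The upper constant.* Let $m=1$. We first show that

$$\limsup_{a\to\infty}\tilde t\le r.\tag{6}$$

Let $z$ be the largest weight $y_i$ of a long point. If $z\le a^{-3}$, the compression of $C(y)$ to the second summand has trace at most $r/a$. The eigenvalues of $C(y)$ other than the largest then sum to at most $r/a$. Thus $\tilde t=rd(y)\le r(1+r/a)$.

If $z>a^{-3}$, use (F1) and keep only the long point of weight $z$. For each short point $i$, this gives

$$q_i(y)\le\frac{a^2(1+za^2)}{1+za^2+za^6}\le\frac2a .$$

Thus $\tilde t\le r+2b/a$. This proves (6).

A random block contains one long point on average. With probability $c_r(1-(1-p)^b)$, it contains no long point and at least one short point. By (F2),

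$$\liminf_{a\to\infty}\mathbb E\hat t\ge r\big(1+c_r(1-(1-p)^b)\big).$$

Letting $b\to\infty$ gives the constant $1+c_r$.

*The worst partition.* Let $b=r-1$. Put all the long points in one block and each short group in its own block. The total score tends to $(2r-1)m$. For $m=1$, (6) shows that the factor $2-1/r$ is optimal relative to $\tilde t$.

For the comparison with $\mathbb E\hat t$, we claim that a set $U$ containing $k$ long points satisfies

$$\limsup_{a\to\infty}d(U)\le\max\{m,k\}.$$

By (F3), it suffices to treat $k\le m$, and the case $k=0$ is immediate. Let $G$ have as columns the vectors $u_i$ of the long points of $U$. Let $F$ have as columns the vectors $f_j$ of its short points. After zero rows are removed, the vectors of $U$ are the columns of

$$\begin{bmatrix}a^3G&aF\\ aI&0\end{bmatrix}.$$

The columns of $G$ are independent, so its pseudoinverse satisfies $G^+G=I$. Replacing the zero block by $a^{-1}G^+F$ makes the second block row equal to $a^{-2}G^+$ times the first. The resulting matrix has rank at most $m$. All but $m$ singular values of the original matrix are therefore $O(1/a)$, which proves the claim.

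In a random block, $k$ has mean $m$ and variance at most $m$. Hence $\limsup_{a\to\infty}\mathbb E\hat t\le r(m+\sqrt m)$. Comparing with $(2r-1)m$ and letting $m\to\infty$ completes the proof. □

Requiring equal block sizes does not improve these constants. An orthogonal sum of copies of an example multiplies $\tilde t$ and $\mathbb E\hat t$ by the number of copies. Rotating the blocks across $r$ copies makes the worst partition balanced. With many copies, the relative difference bounded in (5) vanishes.

For a monotone submodular function such as rank, the worst partition exceeds a random one by a factor of at most $e/(e-1)$. This is the correlation gap bound [18]. Theorem 10 shows that regularization raises the limiting factor to 2.

## 5 Conclusion

For a random split, the expected DAC scores agree with the mean-field scores up to a fraction $(1-1/r)^r$ of their total, on every Gram matrix. No partition has a total above $2-1/r$ times that of a random split. Both constants are optimal.

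A well-chosen partition can do much better than a random one. For $r$ orthogonal groups of $r$ identical points of large norm, splitting by group gives $\hat t\approx r$, while a random split gives about $(1-c_r)r^2$. It would be useful to know when such partitions can be found at a cost comparable to that of DAC itself.
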